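\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pk}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}[1]{\|#1\|_\Sigma}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\so}{\mathsf{o}}

\title{An Analysis of Double $Q$-Learning with\\ Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the open problem of the convergence of Double $Q$-learning with linear function approximation. Let $\rho$ be the squared discount factor times the largest ratio between the second moments of the features under a greedy policy and under the learning policy. We prove convergence with probability 1 when $\rho<1$ for $Q$-learning, when $\rho<1/2$ for Double $Q$-learning, and when $\rho<1/4$ for linear Double DQN with an averaged target. None of these constants can be increased. Just above $1/2$, Double $Q$-learning can settle on two different wrong estimates, and just above $1/4$, Double DQN can oscillate forever. Both failures occur in problems where the optimal $Q$-function is exactly representable and $Q$-learning finds it.
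\end{abstract}

\section{Introduction}

Double $Q$-learning \citep{hasselt10} and Double DQN \citep{hasselt16} are the standard remedies for the overestimation bias of $Q$-learning. Both select the next action with one estimate and evaluate it with another. They are mostly used with function approximation, yet the convergence theory of Double $Q$-learning is tabular. \citet{weng20} state its convergence with linear function approximation as an open problem, and have to assume it in order to compare the two algorithms. The obstacle is that a maximum is continuous in the parameters, while the value that one estimate gives to the maximizer of another is not.

We solve this problem with an idea that \citet{melo26} introduced for ordinary $Q$-learning. They require the second moments of the greedy features to be dominated by those of the sampled features. They then enclose the error in the target between two greedy values and treat its two signs separately, at the cost of a factor of $2$. We show that such an enclosure also removes the discontinuity of a double estimator. The factor of $2$ turns out to be unnecessary for $Q$-learning and exactly right for Double $Q$-learning. For Double DQN the right factor is $4$. Thus double estimators converge under explicit conditions, but in the worst case they tolerate strictly less off-policy sampling than the algorithm they were designed to improve.

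Section~\ref{Sec:MDP} fixes the setting. Section~\ref{Sec:Main} proves the convergence theorems and the matching counterexamples, and Section~\ref{Sec:Disc} discusses their scope and the earlier literature. The appendix holds the technical lemmas.

\section{Markov Decision Problems}\label{Sec:MDP}

We consider a Markov decision problem (MDP) with compact state space $\X$, finite ordered action set $\A$, transition kernels $\Pk_a$, bounded reward $r(x,a,y)$ and discount factor $\gamma\in(0,1)$. Its optimal $Q$-function is the unique bounded solution of
\[
Q^*(x,a)=\int_\X\big(r(x,a,y)+\gamma\max_bQ^*(y,b)\big)\Pk_a(x,dy).
\]
The learner observes a single trajectory $\{(x_t,a_t)\}$ of a fixed stationary policy $\pi$, with rewards $r_t=r(x_t,a_t,x_{t+1})+w_t$. The noise $\{w_t\}$ is i.i.d., independent of the trajectory, with mean zero and finite variance. It may be identically zero.

The state chain, with kernel $\Pk_\pi$, is assumed uniformly ergodic with invariant law $\mu$. We write $\E_\pi$ for the expectation over a stationary transition $(x,a,y)$, in which both $x$ and $y$ have law $\mu$, and $\|\cdot\|$ for the norm of $L^2(\mu)$. The Euclidean norm is $|\cdot|$. Initial parameters are deterministic. Step-sizes are always deterministic, positive and non-increasing, with
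\[
\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty.
\]

\subsection{Single and Double Estimators}

Let $\phi:\X\times\A\to\R^M$ be a bounded measurable feature map. For $\theta\in\R^M$, put
\[
Q_\theta(x,a)=\phi^\top(x,a)\theta,\qquad V_\theta(x)=\max_aQ_\theta(x,a),
\]
and let $a_x^\theta$ be the first action attaining the maximum. The \emph{double estimator} and its temporal difference are
\[
W_{\theta,\omega}(x)=Q_\omega(x,a_x^\theta),\qquad
\Delta_t(\theta,\omega)=r_t+\gamma W_{\theta,\omega}(x_{t+1})-Q_\theta(x_t,a_t).
\]
With $\phi_t=\phi(x_t,a_t)$, \emph{$Q$-learning} is the recursion $\theta_{t+1}=\theta_t+\alpha_t\phi_t\Delta_t(\theta_t,\theta_t)$. \emph{Double $Q$-learning} uses independent fair coins $\beta_t\in\{0,1\}$ to decide which of two parameters to update:
\begin{equation}\label{Eq:DQ}
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t\beta_t\phi_t\Delta_t(\theta_t,\omega_t),\\
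\omega_{t+1}&=\omega_t+\alpha_t(1-\beta_t)\phi_t\Delta_t(\omega_t,\theta_t).
\end{aligned}
\end{equation}
This is the algorithm considered by \citet{weng20}. In linear \emph{Double DQN}, the second parameter is a target that follows the first. We use the averaged target of \citet{lillicrap16}, with any gain $\eta>0$:
\begin{equation}\label{Eq:DDQN}
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t\phi_t\Delta_t(\theta_t,\omega_t),\\
\omega_{t+1}&=\omega_t+\eta\alpha_t(\theta_t-\omega_t).
\end{aligned}
\end{equation}
Replacing $W_{\theta_t,\omega_t}$ by $V_{\omega_t}$ in \eqref{Eq:DDQN} gives the corresponding version of \emph{DQN} \citep{mnih15}. None of these algorithms uses projection or regularization.

\section{Double Estimators with Linear Function Approximation}\label{Sec:Main}

Following \citet{melo26}, we compare the matrices
\[
\Sigma=\E_\pi\big[\phi(x,a)\phi^\top(x,a)\big],\qquad
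\Sigma^*(\theta)=\E_\pi\big[\phi(x,a_x^\theta)\phi^\top(x,a_x^\theta)\big].
\]
We assume that $\Sigma$ is positive definite, and write $\sn{v}^2=v^\top\Sigma v$ and $N_v(x)=\max_a|Q_v(x,a)|$. Let $\rho$ and $\bar\rho$ be the smallest numbers such that
\[
\gamma^2\Sigma^*(\theta)\preceq\rho\,\Sigma\quad\text{for all }\theta,
\qquad\qquad
\gamma^2\|N_v\|^2\leq\bar\rho\,\sn{v}^2\quad\text{for all }v.
\]
In this notation, the hypothesis of \citet[Theorem~1]{melo26} for $Q$-learning is $\rho<1/2$, and that of \citet{chen22} is $\bar\rho<1$.

\begin{lemma}\label{Lem:Basic}
Let $\theta,\omega\in\R^M$ and $d=\theta-\omega$.
\begin{enumerate}
\item[(i)] $\gamma\|V_\theta-V_\omega\|\leq\sqrt\rho\,\sn{d}$. In particular, $\gamma\|V_d\|\leq\sqrt\rho\,\sn{d}$.
\item[(ii)] $\rho\leq\bar\rho\leq2\rho$.
\item[(iii)] At every state,
\begin{gather}
V_\theta-V_d\leq W_{\theta,\omega}\leq V_\omega,\label{Eq:Encl}\\
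|W_{\theta,\omega}-V_\theta|\leq N_d,\qquad|W_{\theta,\omega}-W_{\omega,\theta}|\leq N_d.\label{Eq:Cross}
\end{gather}
\item[(iv)] If $\rho<1$, there is a unique solution $\theta^*$ of the projected Bellman equation
\begin{equation}\label{Eq:PBE}
\E_\pi\big[\phi(x,a)\Delta^*\big]=0,\qquad\Delta^*=r(x,a,y)+\gamma V_{\theta^*}(y)-Q_{\theta^*}(x,a).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\theta_s=\omega+sd$. For each $x$, the function $s\mapsto V_{\theta_s}(x)$ is piecewise linear, with derivative $Q_d(x,a_x^{\theta_s})$ except at finitely many points. By Jensen's inequality and Fubini's theorem,
\[
\gamma^2\|V_\theta-V_\omega\|^2\leq\gamma^2\int_0^1d^\top\Sigma^*(\theta_s)d\;\mathrm{d}s\leq\rho\,\sn{d}^2.
\]
The second claim follows because $V_0=0$.

(ii) We have $|Q_v(x,a_x^\theta)|\leq N_v(x)$, which gives the first inequality. The second follows from $N_v^2\leq V_v^2+V_{-v}^2$ and (i).

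(iii) The upper bound in \eqref{Eq:Encl} is immediate. The identity $W_{\theta,\omega}(x)=V_\theta(x)-Q_d(x,a_x^\theta)$ gives the lower bound and the first part of \eqref{Eq:Cross}. Using \eqref{Eq:Encl} for both orders of the parameters,
\[
W_{\theta,\omega}-W_{\omega,\theta}\leq V_\omega-(V_\omega-V_{-d})\leq N_d,
\]
and the second part of \eqref{Eq:Cross} follows by symmetry.

(iv) By (i) and the Cauchy--Schwarz inequality, the map $\theta\mapsto\Sigma^{-1}\E_\pi[\phi(x,a)(r+\gamma V_\theta(y))]$ is a $\sqrt\rho$-contraction in $\sn{\cdot}$.
\end{proof}

Although $W_{\theta,\omega}$ is discontinuous, all the bounds in (iii) are Lipschitz in the parameters. Lemma~\ref{Lem:Drift} in the appendix is designed to exploit this. Given a positive definite quadratic form $L$ in the errors, call the inner product of $\nabla L$ with the update direction, averaged over $w_t$ and $\beta_t$, the \emph{drift} of $L$. The lemma yields convergence once the drift is bounded by a regular function $G$ of the errors and the transition, with $\E_\pi[G]$ at most a negative definite quadratic form. Every $G$ below is a sum of products of two factors, each bounded at the origin and Lipschitz in the errors, uniformly over transitions. This is the regularity that the lemma requires.

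We say that an algorithm \emph{converges to $\theta^*$} if, from every initial condition, each of its parameters tends to $\theta^*$ with probability 1 (w.p.1). In each convergence theorem, Lemma~\ref{Lem:Drift} also gives a mean-squared error of $O(1/t)$ when $\alpha_t=\alpha_0/(t+1)$ and $\alpha_0$ is large enough. The proofs use the notation
\[
\xi=\theta-\theta^*,\qquad\zeta=\omega-\theta^*,\qquad d=\theta-\omega,\qquad D_\theta=V_\theta-V_{\theta^*}.
\]
In a drift, $Q$ is evaluated at $(x,a)$, while $V$, $W$, $D$ and $N$ are evaluated at $y$.

\subsection{Convergence with a Single Estimator}

We begin with the baseline against which double estimators will be compared.

\begin{theorem}\label{Th:Single}
If $\rho<1$, then $Q$-learning converges to $\theta^*$, and so does DQN for every $\eta>0$.
\end{theorem}

\begin{proof}
For $Q$-learning, take $L=|\xi|^2$. Its drift is
\[
2Q_\xi(\Delta^*+\gamma D_\theta-Q_\xi)\leq G:=2Q_\xi\Delta^*+\gamma^2D_\theta^2-Q_\xi^2.
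\]
By \eqref{Eq:PBE} and Lemma~\ref{Lem:Basic}(i), $\E_\pi[G]\leq-(1-\rho)\sn{\xi}^2$.

For DQN, take $L=|\xi|^2+(k/\eta)\sn{\zeta}^2$ with $\rho<k<1$. Since $\xi=\zeta+d$, the second term has drift
\begin{equation}\label{Eq:Target}
2k\,\zeta^\top\Sigma d=k\big(\sn{\xi}^2-\sn{\zeta}^2-\sn{d}^2\big).
\end{equation}
The first term is bounded as before, with $D_\omega$ in place of $D_\theta$. The sum $G$ of the two bounds satisfies $\E_\pi[G]\leq-(1-k)\sn{\xi}^2-(k-\rho)\sn{\zeta}^2$. Lemma~\ref{Lem:Drift} applies in both cases.
\end{proof}

The constant $1$ cannot be raised. Take one state, reward $1$, and three actions with scalar features $1$, $-1$ and $\lambda\in(0,\gamma)$. Then $\rho\leq\gamma^2/\lambda^2$. If $\pi$ chooses the third action with probability close to $1$, the mean update $\E_\pi[\phi](1+\gamma|\theta|)-\E_\pi[\phi^2]\theta$ is positive for every $\theta$, so \eqref{Eq:PBE} has no solution. Examples of this kind are known \citep{mehta26}.

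\subsection{Convergence of Double $Q$-Learning}

The next theorem answers the question of \citet{weng20}.

\begin{theorem}\label{Th:DQ}
If $\bar\rho<1$, and in particular if $\rho<1/2$, then Double $Q$-learning converges to $\theta^*$.
\end{theorem}

\begin{proof}
Put $\kappa=\sqrt{\bar\rho}$ and $k=(1-\kappa)^{-2}$. We use the coordinates $(\xi,d)$ and the form $L=|\xi|^2+k|d|^2$. Each parameter is updated with probability $1/2$, so the drift is
\[
Q_\xi\big(\Delta^*+\gamma(W_{\theta,\omega}-V_{\theta^*})-Q_\xi\big)
+kQ_d\big(\gamma(W_{\theta,\omega}-W_{\omega,\theta})-Q_d\big).
\]
By \eqref{Eq:Cross}, this is at most
\[
G=Q_\xi\Delta^*+\gamma|Q_\xi|\big(|D_\theta|+N_d\big)-Q_\xi^2+k\big(\gamma|Q_d|N_d-Q_d^2\big).
\]
The Cauchy--Schwarz inequality, \eqref{Eq:PBE} and Lemma~\ref{Lem:Basic}(i)--(ii) give
\[
\E_\pi[G]\leq-(1-\kappa)\sn{\xi}^2+\kappa\sn{\xi}\sn{d}-k(1-\kappa)\sn{d}^2.
\]
The right side is negative definite because $\kappa^2<4=4k(1-\kappa)^2$. Lemma~\ref{Lem:Drift} gives $(\xi_t,d_t)\to0$.
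\end{proof}

The argument also covers the optimal stopping problems of \citet{tvr99}, for \emph{every} discount factor. There the chain is uncontrolled, stopping at $y$ pays a known bounded amount $R(y)$, and $V_\theta(y)=\max\{R(y),\phi^\top(y)\theta\}$. The double estimator equals $\phi^\top(y)\omega$ if $\phi^\top(y)\theta>R(y)$, and $R(y)$ otherwise. Checking the cases gives \eqref{Eq:Cross} and $|V_\theta-V_\omega|\leq N_d$ with $N_d(y)=|\phi^\top(y)d|$. Hence $\theta^*$ exists, and the proof above applies with $\kappa=\gamma$.

We now show that the gap between Theorems~\ref{Th:Single} and~\ref{Th:DQ} is real. We say that an event occurs \emph{robustly} if both of the following hold.
\begin{enumerate}
\item[(R1)] There are a nonempty open set of initial parameters and a constant $C$, neither depending on the step-sizes, such that from this set the event has probability at least $1-C\sum_t\alpha_t^2$.
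\item[(R2)] If the reward noise is Gaussian with positive variance, the event has positive probability from every initial condition and for every step-size sequence.
\end{enumerate}

\begin{theorem}\label{Th:DQFail}
Let $\gamma\in(0,1)$ and $\rho_0\in(1/2,1)$. There is an MDP with discount factor $\gamma$, four states, four actions, two features and a policy $\pi>0$, for which $\rho<\rho_0$, $Q^*=Q_{\theta^*}$, and the following holds. Double $Q$-learning robustly converges to a pair $(\theta^\circ,\omega^\circ)$ with $\theta^\circ\neq\omega^\circ$, and the greedy policies of $\theta^\circ$, $\omega^\circ$ and $(\theta^\circ+\omega^\circ)/2$ are all suboptimal.
\end{theorem}

\begin{proof}
\emph{The MDP.} Choose $c>1/2$ with $2c^2<\rho_0$, and put $\lambda=\gamma/(2c)<1$. Choose $B>1$ with $\gamma^2(1/2+1/B^2)\leq2c^2$. Since $c/(1-c)>1$, we can choose $m\in(0,1)$ such that
\[
z=\frac{c}{1-c}+\frac{m}{1+c}>1,\qquad z'=\frac{c}{1-c}-\frac{m}{1+c}>1.
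\]
Let $\eps>0$ be small. The states are $\sg_s$ and $\sh_s$ for $s=\pm1$, with features
\[
\begin{array}{c|cccc}
 &a=1&a=2&a=3&a=4\\\hline
\sg_s&(1,0)&(-1,0)&(0,s)&(0,\lambda s)\\
\sh_s&(3\eps m/4,\,0)&(0,\eps)&(0,\eps)&(Bs,0).
\end{array}
\]
Whatever the action, with probability $1-\eps$ the chain moves from $\sg_s$ to $\sg_{-s}$ and from $\sh_s$ to $\sh_{-s}$. Otherwise it moves to a uniformly chosen state. The chain is uniformly ergodic and $\mu$ is uniform. The policy $\pi$ gives probability $\eps$ to each of the first three actions. We set $\theta^*=(1,m)$ and
\begin{equation}\label{Eq:Realize}
r(x,a,y)=Q_{\theta^*}(x,a)-\gamma V_{\theta^*}(y).
\end{equation}
Then $Q^*=Q_{\theta^*}$, and $\theta^*$ solves \eqref{Eq:PBE}.

\emph{The value of $\rho$.} All second-moment matrices are diagonal, and
\[
\Sigma\succeq\tfrac12(1-3\eps)\operatorname{diag}(B^2,\lambda^2).
\]
A greedy policy selects action $3$ or $4$ at $\sg_s$ only if $s\theta(2)>0$, and action $4$ at $\sh_s$ only if $s\theta(1)>0$. Each of these happens for at most one $s$. Thus, for all $\theta$,
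\[
\Sigma^*(\theta)\preceq\tfrac14\operatorname{diag}\big(B^2+2+2\eps^2,\;1+2\eps^2\big).
\]
It follows that $\limsup_{\eps\to0}\rho\leq\gamma^2\max\{1/2+1/B^2,\,1/(2\lambda^2)\}=2c^2<\rho_0$.

\emph{A second equilibrium.} Consider the pair $u^0=(\theta,\omega)$ with $\theta=(1,z)$ and $\omega=(1,-z')$. At the states $(\sg_+,\sg_-,\sh_+,\sh_-)$, the greedy actions of $\theta$ are $(3,1,4,2)$, and those of $\omega$ are $(1,3,4,1)$. The only ties for the maximum are between actions with identical features. This remains true on a neighborhood $U$ of $u^0$, the same for all small $\eps>0$. On $U$, the mean update of \eqref{Eq:DQ} is therefore an affine map $u\mapsto A_\eps u+b_\eps$, whose coefficients extend continuously to $\eps=0$. For $v=(v_1,v_2)\in\R^2\times\R^2$, the definition of $\rho$ gives
\[
2v^\top A_\eps v\leq-\sn{v_1}^2-\sn{v_2}^2+2\sqrt\rho\,\sn{v_1}\sn{v_2}.
\]
Hence $A_\eps$ is negative definite, uniformly for small $\eps\geq0$.

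We check that $A_0u^0+b_0=0$. At $\eps=0$ only action $4$ is used. The temporal differences at $\sh_\pm$ vanish, because $\theta(1)=\omega(1)=\theta^*(1)$. At the other two states,
\[
W_{\theta,\omega}(\sg_+)=-z',\quad W_{\theta,\omega}(\sg_-)=1,\qquad
W_{\omega,\theta}(\sg_+)=1,\quad W_{\omega,\theta}(\sg_-)=-z.
\]
The reward for moving from $\sg_s$ to $\sg_{-s}$ is $\lambda sm-\gamma$. So the mean updates of $\theta(2)$ and $\omega(2)$ are $\lambda/8$ times
\[
2\lambda(m-z)+\gamma(1+z')\qquad\text{and}\qquad2\lambda(m+z')-\gamma(1+z).
\]
Both vanish, since $\gamma=2\lambda c$, $z-cz'=c+m$ and $z'-cz=c-m$.

It follows that $u^\circ=(\theta^\circ,\omega^\circ):=-A_\eps^{-1}b_\eps$ tends to $u^0$ as $\eps\to0$, and so lies in $U$ for small $\eps$. The only optimal action at $\sg_\pm$ is $1$, so the greedy policies of $\theta^\circ$ and $\omega^\circ$ are suboptimal. Their average tends to $(1,m/(1+c))$, and $m/(1+c)<3m/4<m$. For small $\eps$, the average therefore selects action $1$ at $\sh_-$, where action $2$ is strictly better. We fix such an $\eps$.

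\emph{Attraction.} Let $K\subset U$ be a closed ball around $u^\circ$. Along solutions of the mean dynamics that start in $K$, the distance to $u^\circ$ is non-increasing and is at least halved by some fixed time $T$. So $K$ is a trap in the sense of the appendix. By Lemma~\ref{Lem:Trap}, the iterates robustly visit $K$ infinitely often.

Let $\delta$ be less than half the radius of $K$. By Lemma~\ref{Lem:Track}, w.p.1 every sufficiently late visit is followed by a stretch of length $T$ on which the iterates stay within $\delta$ of such a solution. This stretch ends in $K$. If it starts at distance $e$ from $u^\circ$, it stays within $e+2\delta$ and ends within $(e+3\delta)/2$. Repeating this gives $\limsup_t|(\theta_t,\omega_t)-u^\circ|\leq5\delta$, and we let $\delta\to0$.
\end{proof}

In this MDP, $Q$-learning converges to $Q^*$ by Theorem~\ref{Th:Single}. Since $\bar\rho\leq2\rho$, the example shows that both constants in Theorem~\ref{Th:DQ} are optimal at every discount factor. It also explains the factor of $2$. No greedy policy uses action $3$ at both $\sg_+$ and $\sg_-$, so $\rho$ counts only one of these states. Two estimators can take one state each, and their disagreement is then fed by both.

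\subsection{Double DQN with Linear Function Approximation}

The cancellation in $W_{\theta,\omega}-W_{\omega,\theta}$ is not available for \eqref{Eq:DDQN}, where the two parameters play different roles. We use the enclosure \eqref{Eq:Encl} directly.

\begin{theorem}\label{Th:DDQN}
If $\rho<1/4$, then Double DQN converges to $\theta^*$ for every $\eta>0$.
\end{theorem}

\begin{proof}
By \eqref{Eq:Encl}, $D_\theta-V_d\leq W_{\theta,\omega}-V_{\theta^*}\leq D_\omega$. We use the lower bound where the middle term is negative and the upper bound elsewhere, and obtain
\[
(W_{\theta,\omega}-V_{\theta^*})^2\leq2D_\theta^2+2V_d^2+D_\omega^2.
\]
Take $L=|\xi|^2+\sn{\zeta}^2/(2\eta)$. As in Theorem~\ref{Th:Single}, and using \eqref{Eq:Target} with $k=1/2$, its drift is at most
\[
G=2Q_\xi\Delta^*+\gamma^2\big(2D_\theta^2+2V_d^2+D_\omega^2\big)-Q_\xi^2
+\tfrac12\big(\sn{\xi}^2-\sn{\zeta}^2-\sn{d}^2\big).
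\]
Lemma~\ref{Lem:Basic}(i) gives
\[
\E_\pi[G]\leq-\big(\tfrac12-2\rho\big)\big(\sn{\xi}^2+\sn{d}^2\big)-\big(\tfrac12-\rho\big)\sn{\zeta}^2,
\]
and Lemma~\ref{Lem:Drift} completes the proof.
\end{proof}

The matching counterexample rests on the following mechanism. Suppose that two actions have opposite features, with estimated values $\pm q$ and target values $\pm\bar q$, where $q=\bar q=1$ at rest. If $q$ briefly drops by just over $1$, the double estimator drops by $2$. Short pulses can therefore grow from state to state once $2\sqrt\rho>1$. We close a long chain of such states into a ring, with a slow timer that makes pulses so rare that the targets along the chain hardly move.

\begin{theorem}\label{Th:DDQNFail}
Let $\gamma\in(0,1)$, $\eta>0$ and $\max\{1/4,\gamma^2\}<\rho_0<1$. There is a finite MDP with discount factor $\gamma$ and three actions, together with features and a policy $\pi>0$, for which $\rho<\rho_0$, $Q^*=Q_{\theta^*}$, and the following holds. Robustly, the parameter $\theta_t$ of Double DQN has no limit and its greedy policy changes infinitely often.
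\end{theorem}

\begin{proof}
\emph{The MDP.} Choose $J>1$ with $1/2<\gamma J<\sqrt{\rho_0}$. Choose $p\in(0,1/2)$ so small that $1/(1-p)\leq J^2$ and
\[
c\gamma J>\tfrac12,\qquad\text{where }c=\frac{1-2p}{1-p+2pJ^2}.
\]
Fix $g\in(1/2,c\gamma J)$, and note that $g<1$. A large integer $n$, a number $\ell\in(0,1)$ and scales $h_0,\dots,h_n>0$ will be chosen below.

The states are $0,1,\dots,n$, $\se$ and $\so$. Whatever the action, the chain moves along
\[
n\to n-1\to\dots\to0\to\se\to\so,
\]
and from $\so$ it moves to $\so$ or to $n$ with equal probability. It is irreducible and aperiodic, and all states other than $\so$ have the same stationary mass. The policy $\pi$ chooses the three actions with probabilities $(p,p,1-2p)$. With $e_0,\dots,e_n$ the standard basis of $\R^{n+1}$, the features are
\[
\begin{array}{c|ccc}
 &a=1&a=2&a=3\\\hline
1\leq i\leq n&Jh_ie_i&-Jh_ie_i&h_ie_i\\
0&h_0e_0&0&h_0e_0\\
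\se&-\ell h_ne_n&0&0\\
\so&0&0&0.
\end{array}
\]
All second-moment matrices are diagonal, and comparing their entries gives
\begin{equation}\label{Eq:RingRho}
\rho\leq\gamma^2(J^2+\ell^2).
\end{equation}
For now, the reward is a constant $R_i$ at state $i$, and zero at $\se$ and $\so$.

\emph{The mean dynamics.} Put $q_i=h_i\theta(i)$ and $\bar q_i=h_i\omega(i)$. When the relevant $q_i$ is nonzero, $W=W_{\theta,\omega}$ is given by
\[
W(i)=J\operatorname{sign}(q_i)\,\bar q_i\ \ (i\geq1),\qquad
W(0)=\I_{q_0>0}\,\bar q_0,\qquad
W(\se)=-\ell\,\I_{q_n<0}\,\bar q_n,
\]
and $W(\so)=0$. Reading state $-1$ as $\se$, the mean dynamics are
\[
\dot q_i=\lambda_i\big(c_iR_i+c_i\gamma W(i-1)-q_i\big),\qquad\dot{\bar q}_i=\eta(q_i-\bar q_i).
\]
Here $\lambda_i=\Sigma_{ii}$ is a positive multiple of $h_i^2$, $c_0=1$, and
\[
c_i=\frac{1-2p}{1-2p+2pJ^2+p\ell^2\,\I_{i=n}}\geq c\qquad(i\geq1).
\]

Put $\eps=n^{-4}$, $m_1=c_1\gamma/16$, and $m_i=c_i\gamma Jm_{i-1}/g$ for $i\geq2$. Then $m_n$ is continuous in $\ell$, and $m_n\geq m_1(c\gamma J/g)^{n-1}$ grows exponentially in $n$. For large $n$, the intermediate value theorem gives $\ell\in(0,1)$ with $\gamma\ell m_n=100/\eps$. This $\ell$ tends to zero as $n\to\infty$, so \eqref{Eq:RingRho} gives $\rho<\rho_0$ for large $n$.

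Choose the rewards so that $R_0=1$, $c_1R_1=m_1$, and $c_iR_i=(1-g)m_i$ for $i\geq2$. Choose the scales so that $\lambda_0=\eta/\eps$, and $\lambda_i=\eta/\eps^2$ for $i\geq1$. Let $z_0=-q_0$ and $z_i=q_i/m_i$ for $i\geq1$, define $\bar z_i$ in the same way, and put $s_i=\I_{z_i<0}$. With time measured in units of $\eps^2/\eta$, the dynamics become
\begin{equation}\label{Eq:Ring}
\begin{aligned}
\dot z_0&=-\eps(1+z_0)+100\,s_n\bar z_n,\\
\dot z_1&=1-16\,s_0\bar z_0-z_1,\\
\dot z_i&=1-g+g(1-2s_{i-1})\bar z_{i-1}-z_i&&(2\leq i\leq n),\\
\dot{\bar z}_i&=\eps^2(z_i-\bar z_i)&&(0\leq i\leq n).
\end{aligned}
\end{equation}
The equation for $z_i$ applies whenever its predecessor in the ring is nonzero.

Finally, let $\theta^*$ solve \eqref{Eq:PBE} and replace the reward by \eqref{Eq:Realize}. This leaves $\E_\pi[\phi r]$, and hence the mean dynamics, unchanged, and it makes $Q^*=Q_{\theta^*}$.

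\emph{Oscillation.} By Lemma~\ref{Lem:Ring}, for large $n$ the system \eqref{Eq:Ring} has a trap $K$ whose interior contains a point with $z=\bar z$. Moreover, $z_1\geq3/4$ on $K$, and every solution from $K$ reaches $z_1\leq-1/10$ within a fixed time. By Lemma~\ref{Lem:Trap}, the iterates robustly visit $K$ infinitely often. By Lemma~\ref{Lem:Track}, w.p.1 every sufficiently late visit is followed by an iterate with $z_1\leq-1/20$. So $\theta_t(1)$ has no limit, and the greedy action at state $1$ changes infinitely often.
\end{proof}

Thus $1/4$ is the exact threshold for every $\gamma\leq1/2$ and every $\eta$. At every discount factor, there are problems on which $Q$-learning and DQN converge to $Q^*$ while Double DQN can oscillate. When $\gamma^2<1/2$ we may take $\rho_0<1/2$, and then Double $Q$-learning converges on the same problem.

\section{Discussion}\label{Sec:Disc}

The three constants are worst-case thresholds. Below them convergence is guaranteed, while above them it depends on more than $\rho$. The conditions are demanding. We always have $\bar\rho\geq\gamma^2$, and hence $\rho\geq\gamma^2/2$, so Theorem~\ref{Th:DDQN} can apply only when $\gamma<1/\sqrt2$. Theorem~\ref{Th:DQ} has no such restriction. It applies to arbitrary independent features whenever $\inf_{x,a}\pi(x,a)>\gamma^2$, and its version for optimal stopping needs no condition on $\gamma$.

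The counterexamples do not rely on approximation error or on a changing learning policy. Property (R1) holds with deterministic rewards, and shows that small step-sizes do not cure the failures. Property (R2) shows that no initialization excludes them, although the probability that it provides may be very small.

\subsection{Related Work}

The comparison of $\Sigma$ with $\Sigma^*(\theta)$ and the separate treatment of the two signs come from \citet{melo26}, who do not consider double estimators. The 2008 version of that paper stated its condition without the factor of $2$, which was added when the proof was corrected. Lemma~\ref{Lem:Basic}(i) shows that the original constant is valid for $Q$-learning when the inequality holds uniformly in $\theta$. \citet{chen22} obtained finite-sample bounds for $Q$-learning under $\bar\rho<1$. Their analysis requires a Lipschitz update, which \eqref{Eq:DQ} and \eqref{Eq:DDQN} do not have.

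For tabular Double $Q$-learning, \citet{hasselt10} proved convergence and \citet{xiong20} gave finite-time bounds. Controlling the difference between the estimators first, as our quadratic form does, is the plan of van Hasselt's proof. The sup-norm contraction on which that proof relies is lost under function approximation. \citet{leehe19} analyzed a double version of linear TD-learning, where no action is selected. \citet{weng20} compared the asymptotic errors of linear $Q$-learning and Double $Q$-learning assuming that both converge. Theorems~\ref{Th:Single} and~\ref{Th:DQ} establish this assumption when $\bar\rho<1$. Theorem~\ref{Th:DQFail} shows that convergence of the first algorithm to $\theta^*$ does not imply that of the second, even for the averaged output that they recommend.

\citet{ren21} found non-optimal fixed points of double estimators in a model where approximation error is noise added to the Bellman operator. In Theorem~\ref{Th:DQFail}, the spurious limit belongs to the actual algorithm, and $Q^*$ is representable. Poor limits caused by $\eps$-greedy sampling were studied through differential inclusions by \citet{gopalan22}. Here the sampling policy is fixed.

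Switching-system criteria for $Q$-learning \citep{leehe20,leelim26} ask for joint stability of the matrices $\gamma\E_\pi[\phi(x,a)\phi^\top(y,\sigma(y))]-\Sigma$ over all deterministic policies $\sigma$. These criteria do not transfer to Double $Q$-learning. In the example of Theorem~\ref{Th:DQFail} at $\eps=0$, all these matrices are lower triangular with negative diagonal. They therefore share a quadratic Lyapunov function, which persists for small $\eps$.

Averaged targets with a single estimator have been analyzed by \citet{zhang21}, with projections and regularization, and by \citet{lee26}, under spectral conditions. We know of no earlier sharp convergence condition for either double algorithm with linear function approximation.

\subsection{Concluding Remarks}

Separating the selection of an action from its evaluation halves the admissible value of $\rho$. Assigning the evaluation to a lagging copy of the parameter halves it again. We have not determined the best constant for Double $Q$-learning with two or three actions, or for Double DQN at a fixed $\gamma>1/2$. Targets that are copied periodically, and learning policies that depend on the parameters, are also outside our analysis.

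\appendix

\section{Auxiliary Results}

Let $Z_t=(x_t,a_t,x_{t+1})$. Let $\F_t$ be generated by $x_0,\dots,x_t$ and by the actions, noises and coins before time $t$, and write $\E_t=\E[\,\cdot\mid\F_t]$. The letter $C$ denotes finite constants that may change from line to line.

The first lemma uses the Poisson-equation method of \citet{bmp90}. We apply it to a scalar bound on the drift, so that the update itself need not be continuous. Its growth condition on $F_t$ holds for all four algorithms, because $\phi$ and $r$ are bounded and $w_t$ has finite variance.

\begin{lemma}\label{Lem:Drift}
Let $u_{t+1}=u_t+\alpha_tF_t$ be adapted, with $u_0$ deterministic and $\E_t|F_t|^2\leq C(1+|u_t|^2)$. Let $L$ be a positive definite quadratic form, and suppose that
\[
\E\big[\nabla L(u_t)^\top F_t\mid\F_t,Z_t\big]\leq G(u_t,Z_t).
\]
Suppose also that $G(0,\cdot)$ is bounded and that, for some $c>0$ and all $u,u',Z$,
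\[
|G(u,Z)-G(u',Z)|\leq C(1+|u|+|u'|)\,|u-u'|,\qquad\E_\pi[G(u,\cdot)]\leq-c|u|^2.
\]
Then $u_t\to0$ w.p.1. If $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0$ large enough, then $\E|u_t|^2=O(1/t)$.
\end{lemma}

\begin{proof}
Put $G_1(u,x)=\E[G(u,Z_t)\mid x_t=x]$, $\bar G(u)=\E_\pi[G(u,\cdot)]$ and
\[
h(u,\cdot)=\sum_{k\geq0}\big(\Pk_\pi^kG_1(u,\cdot)-\bar G(u)\big).
\]
By uniform ergodicity, $f\mapsto\sum_k(\Pk_\pi^kf-\int f\,d\mu)$ is a bounded linear map in the sup-norm. So $|h(u,x)|\leq C_1(1+|u|^2)$ for some $C_1$, and $h$ satisfies a Lipschitz bound of the same form as $G$. Moreover, $h-\Pk_\pi h=G_1-\bar G$. For large $t$, the hypotheses give
\begin{gather*}
\E_tL(u_{t+1})\leq L(u_t)+\alpha_tG_1(u_t,x_t)+C\alpha_t^2(1+|u_t|^2),\\
\big|\E_th(u_{t+1},x_{t+1})-\Pk_\pi h(u_t,x_t)\big|\leq C\alpha_t(1+|u_t|^2).
\end{gather*}
Define $U_t=L(u_t)+\alpha_t(h(u_t,x_t)+C_1)$ and $\epsilon_t=\alpha_t^2+\alpha_t-\alpha_{t+1}$. The sequence $\epsilon_t$ is nonnegative and summable. Combining the two estimates,
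\[
\E_tU_{t+1}\leq U_t-c\alpha_t|u_t|^2+C\epsilon_t(1+|u_t|^2).
\]
After a deterministic time, $\tfrac12L(u_t)\leq U_t\leq2L(u_t)+2C_1\alpha_t$. Hence
\[
\E_tU_{t+1}\leq(1+C\epsilon_t)U_t-c'\alpha_tU_t+C\epsilon_t,
\]
where $c'>0$ depends only on $c$ and $L$. For a nonnegative process satisfying such an inequality with summable $\epsilon_t$, the theorem of \citet{rs71} states that $U_t$ converges and $\sum_t\alpha_tU_t<\infty$ w.p.1. The limit must be zero.

If $\alpha_t=\alpha_0/(t+1)$, then $\epsilon_t=O(t^{-2})$. When $c'\alpha_0>1$, taking expectations and arguing by induction gives $\E U_t=O(1/t)$.
\end{proof}

From now on the MDP is finite, and $u_t=(\theta_t,\omega_t)$ follows \eqref{Eq:DQ} or \eqref{Eq:DDQN}. Let $Y_t=(Z_t,\beta_t)$, with stationary law $\nu$. Both algorithms have the form
\[
u_{t+1}=u_t+\alpha_t\big(f(u_t,Y_t)+w_tb(Y_t)\big),
\]
where $f$ has linear growth and is affine in $u$ once the greedy actions are specified. Let $H(u,Y)$ be the convex hull of the values that $f(u,Y)$ can take when ties are broken arbitrarily. A \emph{solution} of the mean dynamics is a locally Lipschitz path with $\dot u\in\sum_Y\nu(Y)H(u,Y)$ almost everywhere.

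For each index $j$, define the interpolated path
\[
u^{(j)}(s)=u_k\qquad\text{for }\sum_{t=j}^{k-1}\alpha_t\leq s<\sum_{t=j}^{k}\alpha_t.
\]
Given a compact set $K$ and $T,\delta>0$, call $j$ \emph{good} if either $u_j\notin K$, or $u^{(j)}$ stays on $[0,T]$ within $\delta$ of some solution that starts in $K$. The next lemma is a version of the usual approximation by a differential inclusion \citep{benaim05}.

\begin{lemma}\label{Lem:Track}
For all $K,T,\delta$ there is a constant $C$, independent of the step-sizes, such that for every $t_0$,
\[
\mathbb{P}\big[\text{all }j\geq t_0\text{ are good}\mid\F_{t_0}\big]\geq1-C\sum_{t\geq t_0}\alpha_t^2.
\]
In particular, w.p.1 all sufficiently large $j$ are good.
\end{lemma}

\begin{proof}
Let $S$ be the supremum, over all $Y$ and all $k\geq j\geq t_0$, of
\[
\alpha_j+\Big|\sum_{t=j}^k\alpha_t\big(\I_{Y_t=Y}-\nu(Y)\big)\Big|+\Big|\sum_{t=j}^k\alpha_tw_tb(Y_t)\Big|.
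\]
The Poisson equation expresses $\I_{Y_t=Y}-\nu(Y)$ as a bounded martingale difference plus $h_Y(x_t)-h_Y(x_{t+1})$, with $h_Y$ bounded. By summation by parts, the latter terms contribute at most $C\alpha_{t_0}$. Doob's inequality then gives $\E_{t_0}S^2\leq C\sum_{t\geq t_0}\alpha_t^2$. By Markov's inequality, it suffices to find $S_0>0$ such that $S\leq S_0$ makes every $j\geq t_0$ good.

If there were no such $S_0$, there would be a sequence of step-sizes, sample paths and bad indices $j$ along which $S\to0$. By Gronwall's inequality, the paths $u^{(j)}$ are uniformly bounded on $[0,T]$, so that $|u^{(j)}(s)-u^{(j)}(s')|\leq C(|s-s'|+S)$. By the Arzel\`a--Ascoli argument, a subsequence converges uniformly to a Lipschitz path $u$ with $u(0)\in K$.

Fix a time $s<T$ at which $u$ is differentiable. For $u'$ near $u(s)$, every maximizing action at $u'$ is also maximizing at $u(s)$. Thus $f(u',Y)$ is within $C|u'-u(s)|$ of the convex set $H(u(s),Y)$. On $[s,s+\tau]$, the total length of the steps with $Y_t=Y$ tends to $\nu(Y)\tau$, and the contribution of the noise tends to zero. Hence, for small $\tau$, the quotient $(u(s+\tau)-u(s))/\tau$ is within $C\tau$ of $\sum_Y\nu(Y)H(u(s),Y)$. Letting $\tau\to0$ shows that $u$ is a solution. This contradicts the choice of bad indices.
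\end{proof}

Call a nonempty compact set $K$ a \emph{trap} if there are a compact subset $K'$ of its interior and times $0<T_0\leq T$ such that every solution from $K$ lies in $K'$ at some time in $[T_0,T]$.

\begin{lemma}\label{Lem:Trap}
Let $K$ be a trap, and suppose that every feature vector is a multiple of a coordinate vector. For Double DQN, suppose also that the interior of $K$ contains a point with $\theta=\omega$. Then the iterates robustly visit $K$ infinitely often.
\end{lemma}

\begin{proof}
Take $\delta$ smaller than the distance from $K'$ to the complement of $K$. If $j$ is good, $u_j\in K$ and $\alpha_j\leq T_0$, then $u_k\in K$ for some $k>j$. Enlarge the constant of Lemma~\ref{Lem:Track} so that $C\geq T_0^{-2}$. Then, on the event $u_{t_0}\in K$, the conditional probability of infinitely many visits is at least $1-C\sum_{t\geq t_0}\alpha_t^2$. With $t_0=0$, this is (R1).

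For (R2), it remains to show that $\mathbb{P}[u_{t_0}\in K]>0$ for all large $t_0$. Fix an interior point $\hat u$ of $K$, with equal components in the case of Double DQN, and a small $\delta'>0$. Since $\Sigma$ is positive definite, there is a time $t_1$ by which, with positive probability, every coordinate of $\theta$ has been updated with a nonzero feature. For Double $Q$-learning, we require the same of $\omega$. This event does not involve the noise.

A temporal-difference update with a nonzero feature changes one coordinate, and its new value has a nondegenerate Gaussian conditional law. So, for any $t_0\geq t_1$, with positive probability every such update before $t_0$ also leaves its coordinate within $\delta'$ of the corresponding coordinate of $\hat u$. For Double $Q$-learning, this puts $u_{t_0}$ in $K$. For Double DQN, take $t_1$ so large that $\eta\alpha_{t_1}\leq1$. On our event, $\omega_{t_1}$ has a deterministic bound, and $\theta_t$ is within $\delta'$ of its prescribed value in each coordinate for $t_1\leq t\leq t_0$. Since $\sum_t\alpha_t=\infty$, the same holds for $\omega_{t_0}$ with $2\delta'$ once $t_0$ is large.
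\end{proof}

It remains to analyze the ring. Along a solution, the equation for $z_i$ in \eqref{Eq:Ring} holds at almost every time at which its predecessor is nonzero. The proof uses nothing about the other times.

\begin{lemma}\label{Lem:Ring}
Fix $g\in(1/2,1)$, and put $\delta=(2g-1)/4$ and $\eps=n^{-4}$. For all large $n$, the set
\[
K=\Big\{\tfrac12\leq z_0\leq\tfrac32,\quad\tfrac14\leq\bar z_0\leq n^2,\quad|z_i-1|\leq\delta,\quad|\bar z_i-1|\leq\delta\quad(1\leq i\leq n)\Big\}
\]
is a trap for \eqref{Eq:Ring}, and every solution from $K$ has $z_1\leq-1/10$ at some time in $[0,n^5]$. The point with all coordinates equal to $1$ is interior to $K$.
\end{lemma}

\begin{proof}
Constants depend only on $g$, and all asymptotic statements are uniform over solutions from $K$. We follow one cycle of a solution, ending at a time $\tau$. We first work up to the time at which some $\bar z_i$ has moved by $n^{-1/2}$ from its initial value. The estimates below show that all coordinates are $O(n^2)$ during the cycle, and that the cycle lasts at most $n^5$. So each $\bar z_i$ moves by only $O(\eps^2n^7)=O(1/n)$, and for large $n$ that time is not reached during the cycle.

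Put $\delta_1=(1+g)\delta/2<\delta$. For $i\geq1$, write the equation for $z_i$ as $\dot z_i=v_i-z_i$. For large $n$:
\begin{itemize}
\item if $z_{i-1}>0$, then $|v_i-1|\leq\delta_1$;
\item if $z_{i-1}<0$ and $i\geq2$, then $-2\leq v_i\leq-\delta$;
\item if $z_0<0$, then $-32n^2\leq v_1\leq-1$.
\end{itemize}

\emph{Waiting.} Let $t_i$ be the first zero of $z_i$. For $i\geq1$, $z_i$ stays in $[1-\delta,1+\delta]$ up to time $t_{i-1}$, so these zeros can only occur in the order $t_0<t_1<\dots<t_n$. Up to $t_n$ we have $1+z_0(t)=(1+z_0(0))e^{-\eps t}$. Hence $t_0\leq\eps^{-1}\log(5/2)$, and $-1<z_0<0$ on $(t_0,t_n]$.

\emph{The front of the pulse.} If $z_{i-1}<0$ on $(t_{i-1},t_n]$, then $\dot z_i\leq-\delta-z_i$ there. So $t_i-t_{i-1}\leq C$, and $z_i<0$ on $(t_i,t_n]$. By induction, $t_n-t_0\leq Cn$.

Since $z_2(t_1)\geq3/4$ and $\dot z_2\geq-4$, we have $t_2-t_1\geq1/8$. Therefore $z_1(t_2)\leq-(1-e^{-1/8})<-1/10$, and $z_1$ remains below $-1/10$ for as long as $z_0<0$.

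\emph{The back of the pulse.} Just after $t_n$, all the $z_i$ are negative. Let $t_i'$ be the first zero of $z_i$ strictly after $t_n$. For $i\geq1$, $z_i$ is negative on $(t_n,t'_{i-1}]$, so these zeros can only occur in the order $t_0'<t_1'<\dots<t_n'$. On $(t_n,t_n')$ we have $s_n=1$ and $1/2\leq\bar z_n\leq3/2$. Thus $\dot z_0\leq150$, and $\dot z_0\geq25$ whenever $z_0\leq2$. In particular, $t_0'-t_n\leq1$, and $z_0>0$ on $(t_0',t_n']$.

If $z_{i-1}>0$ on $(t_{i-1}',t_n']$, then $\dot z_i\geq3/4-z_i$ there. So $z_i$ reaches zero within time $C$, or $C\log n$ when $i=1$, and is positive on $(t_i',t_n']$. By induction, $t_n'-t_0\leq Cn$, and hence $z_0(t_n')\leq Cn$.

On $(t_0',t_1')$ we have $\dot z_1=1-z_1$, with $z_1(t_0')\leq-1/10$. Hence $t_1'-t_0'\geq\log(11/10)>2/25$, which gives $z_0(t_n')\geq2$.

\emph{Recovery.} After $t_n'$, all the $z_i$ are positive for as long as $z_0$ is, and $\dot z_0=-\eps(1+z_0)$. Let $\tau$ be the time at which $z_0$ returns to $1$. Then
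\[
\eps^{-1}\log(3/2)\leq\tau-t_n'\leq\eps^{-1}\log(Cn).
\]
So $1\leq\tau\leq n^5$, and $|z_i(\tau)-1|\leq\delta_1+o(1)$ for $i\geq1$. The bounds on $v_i$ and $z_0$ show that all coordinates are $O(n^2)$ on $[0,\tau]$, as claimed at the outset.

\emph{The targets.} Solving the last equation in \eqref{Eq:Ring} gives
\begin{equation}\label{Eq:Avg}
\bar z_i(\tau)=e^{-\eps^2\tau}\bar z_i(0)+\big(1-e^{-\eps^2\tau}\big)\langle z_i\rangle,
\end{equation}
where $\langle\cdot\rangle$ is an average over $[0,\tau]$ with probability density $(1+o(1))/\tau$.

For $i\geq1$, the excess $(|z_i-1|-\delta_1)_+$ has integral $O(n^3)$ over $[t_0,t_n']$. On each of $[0,t_0]$ and $[t_n',\tau]$, it starts at a value at most $1$ and decays at least as fast as $e^{-t}$. Since $\tau\geq n^4\log(3/2)$, we obtain $|\langle z_i\rangle-1|\leq\delta_1+O(1/n)$.

We also have $z_0\geq0$ on $[0,t_0]$, $z_0\geq-1$ on $[t_0,t_n']$, and $z_0\geq1$ on $[t_n',\tau]$. Therefore, for large $n$,
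\[
\frac{n^2}{2}\geq Cn\geq\langle z_0\rangle\geq\frac{\log(3/2)}{\log(3/2)+\log(5/2)}-o(1)>0.3.
\]
Thus each $\langle z_i\rangle$ lies in a fixed compact subset of the interior of the interval that $K$ allows for $\bar z_i$. Its weight in \eqref{Eq:Avg} is at least $1-e^{-\eps^2}$. Together with the bounds on $z(\tau)$, this places $(z(\tau),\bar z(\tau))$ in a compact subset of the interior of $K$ that does not depend on the solution.
\end{proof}

\end{document}
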